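# A joint criterion for convergence of Weak Greedy Algorithms in regular classes of Riesz bases

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper studies the trade-off between the weakness of a greedy algorithm and the nonorthogonality of the basis that it uses. Let $H$ be a real Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors with dense span. Fix a sequence $\tau=\{t_k\}_{k\ge1}\subset[0,1]$.

**Weak Greedy Algorithm (WGA).** Start from $f_0:=f$. At step $k$ choose any $\varphi_k\in\mathcal D$ with
$$|\langle f_{k-1},\varphi_k\rangle|\ge t_k\sup_{g\in\mathcal D}|\langle f_{k-1},g\rangle|$$
and put
$$f_k:=f_{k-1}-\langle f_{k-1},\varphi_k\rangle\varphi_k. \tag{1.1}$$

We say that the WGA *converges for* $\mathcal D$ if $\|f_k\|\to0$ for every $f\in H$ and all admissible choices of the $\varphi_k$.

Temlyakov [T1] introduced this algorithm, extending the work of Jones [J]. Livshitz and Temlyakov [LT] determined when it converges for all dictionaries in two cases: monotone $\tau$, and $\tau$ equal to a constant on a regular subsequence $\{n_k\}$ and to zero elsewhere. The general answer is now known.

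**Theorem A.** *The WGA converges for all dictionaries in all Hilbert spaces if and only if*
$$\sum_{s=0}^\infty\Big(2^{-s}\sum_{2^s\le k<2^{s+1}}t_k^2\Big)^{1/2}=\infty. \tag{I}$$

Sufficiency is proved in the journal version of [LT]. Temlyakov [T2] found a necessary and sufficient condition, and Novikov [N] showed that it is equivalent to (I).

For an orthonormal basis the criterion is $\sum t_k^2=\infty$. So the critical size of $t_k$ is about $k^{-1/2}$ for orthonormal bases and about $1/\ln k$ for general dictionaries. We ask how the criterion changes as orthogonality is lost. Related questions on the role of the dictionary are raised in [ST].

Let $\mathcal D=\{g_i\}$ be a Riesz basis of unit vectors, with Gram matrix $A=(\langle g_i,g_j\rangle)$. We measure nonorthogonality by the singular (approximation) numbers $s_n(A-I)$. For a positive nonincreasing sequence $\sigma=\{\sigma_n\}$, let $\mathcal B(\sigma)$ be the class of such bases with $s_n(A-I)=O(\sigma_n)$, and put
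$$\Lambda(n):=\sum_{k=1}^n\frac{\sigma_k}{k}.$$
We call $\sigma$ *regular* if $\sigma_n\ln n$ has a limit in $[0,\infty]$.

With $\tau$ we associate
$$\Phi(n):=\sum_{k=1}^nt_k^2,\qquad \Psi(n):=\lfloor\Phi(n)/2\rfloor,\qquad J(n):=\min\{j:\Psi^{j}(n)=0\},$$
where $\Psi^j$ is the $j$-th iterate. The function $J$ is nondecreasing and $J(n)\le1+\log_2n$. It is unbounded exactly when $\sum t_k^2=\infty$.

Our main result is proved in Section 2.

**Theorem 1.** *Let $\sigma$ be regular and let $\tau$ be arbitrary. The WGA converges for every basis in $\mathcal B(\sigma)$ if and only if either* (I) *holds or*
$$\sup_{n\ge1}\frac{\ln J(n)}{\Lambda(n)}=\infty. \tag{II}$$
*The necessity part holds without regularity, and with a basis for which $\|A-I\|$ is as small as we please.*

The table gives examples in which (I) fails. A sequence $\{n_k\}$ stands for the $\tau$ that equals a positive constant at the times $n_k$ and zero elsewhere, and $\log^*$ is the iterated logarithm.

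| weakness sequence | order of $J(n)$ | convergence in $\mathcal B(\sigma)$, $\sigma$ regular, holds exactly when |
|---|---|---|
| $t_k=\ln^{-\beta}(k+2)$, $\beta>1$ | $\ln n/\ln\ln n$ | $\sigma_n\ln n\to0$ |
| $t_k=k^{-\beta}$, $0<\beta<1/2$; or $n_k=k^2$ | $\ln\ln n$ | $\liminf\Lambda(n)/\ln\ln\ln n=0$ |
| $t_k=k^{-1/2}$; or $n_k=2^k$ | $\log^*n$ | $\liminf\Lambda(n)/\ln\log^*n=0$ |

The two known criteria are the ends of this scale. If $\Lambda$ is bounded, which is Macaev's condition (see [GK]), the criterion of Theorem 1 becomes $\sum t_k^2=\infty$. For regular $\sigma$ it reduces to (I) exactly when $\lim\sigma_n\ln n>0$.

The sufficiency of (II) rests on an inequality that needs no greediness. By a *relaxation* we mean any sequence (1.1) with arbitrary $\varphi_k\in\mathcal D$. In coordinates this is the Gauss–Seidel method for $A$, run in any order and with any repetitions. Section 3 proves the following.

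**Theorem 2.** *Let $\mathcal D$ be a Riesz basis of unit vectors with $s_n(A-I)=o(1/\ln n)$. There is $C=C(\mathcal D)$ such that every relaxation $f_0,\dots,f_m$ using at most $N$ distinct elements of $\mathcal D$ satisfies*
$$\|f_0-f_m\|^2\le C\exp\Big(C\sum_{n=1}^N\frac{s_n(A-I)}{n}\Big)\big(\|f_0\|^2-\|f_m\|^2\big).$$

The bound does not depend on $m$. Remark 2.1 explains why the exponential appears.

Several ideas come from earlier work. Sakai [S] bounded displacement by loss of norm for quasi-periodic products of projections. Spreading the residual over more and more coordinates at a summable loss is the idea of [LT], from which we also take the word "equalizer". The equalizers there consist of almost parallel vectors, which a Riesz basis does not contain. We use instead the unboundedness of triangular truncation (see [GK]), whose effect on cyclic Gauss–Seidel sweeps was shown by Oswald [O]. Section 3 starts from Rademacher–Menshov chaining, with time measured by energy as in [CK].

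## 2. PROOF OF THEOREM 1

If $f=\sum x_ig_i$, then $\langle f,g_i\rangle=(Ax)_i$ and $\|f\|^2=\langle Ax,x\rangle$. Since $A$ has unit diagonal, a step (1.1) along $g_i$ is the unique change of $x_i$ after which $(Ax)_i=0$. The size $a_k:=|\langle f_{k-1},\varphi_k\rangle|$ of a step satisfies $a_k^2=\|f_{k-1}\|^2-\|f_k\|^2$.

**Sufficiency.** By Theorem A we need only consider (II). In this case $\Phi(n)\to\infty$. Also $\sigma_n\ln n\to0$, since otherwise regularity gives $\Lambda(n)\ge c\ln\ln n$, which is incompatible with (II). So Theorem 2 applies to every basis in $\mathcal B(\sigma)$.

Suppose that $\|f_k\|\downarrow b>0$ for some realization of the WGA. Let
$$r_n:=\min_{0\le k<n}\ \sup_{g\in\mathcal D}|\langle f_k,g\rangle|,$$
and let $k(n)$ attain the minimum. For $m<n$ we have $r_n^2(\Phi(n)-\Phi(m))\le\sum_{k>m}a_k^2$. Hence $r_n^2\Phi(n)\to0$. In particular, $f_{k(n)}\to0$ weakly. Uniformly in $u\le\Psi(n)$,
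$$|\langle f_u,f_{k(n)}\rangle|\le|\langle f,f_{k(n)}\rangle|+r_n\sum_{k\le u}a_k\le|\langle f,f_{k(n)}\rangle|+r_n\Phi(n)^{1/2}\|f\|\to0 .$$
For $n\ge n_0$ the left side is at most $b^2/2$. Therefore $\Psi(n)<k(n)<n$ and $\|f_{\Psi(n)}-f_{k(n)}\|^2\ge b^2$. Theorem 2 gives
$$\|f_{\Psi(n)}\|^2-\|f_n\|^2\ge c\,e^{-C\Lambda(n)},\qquad n\ge n_0 .$$
At least $J(n)-J(n_0)$ of the numbers $n,\Psi(n),\Psi^2(n),\dots$ exceed $n_0$. Adding their inequalities, we get $J(n)\le J(n_0)+c^{-1}\|f\|^2e^{C\Lambda(n)}$. As $\Lambda(n)\ge\sigma_1>0$, this contradicts (II).

**Necessity.** We prepare four lemmas. Below, $\mathbf 1$ is a vector of ones.

Consider an $M\times M$ matrix $\Gamma$ together with a list that interleaves its rows and its columns, each kept in natural order. We call $\Gamma$ a *staircase* if:

- (S1) for each row $i$, the sum of $\Gamma_{ij}$ over the columns listed after $i$ is $1$, and for each column $j$, the sum of $\Gamma_{ij}$ over the rows listed before $j$ is $1$;
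- (S2) every initial segment of a row or a column has sum of modulus at most $2$.

**Lemma 2.1.** *Let $1\ge\gamma_1\ge\gamma_2\ge\dots>0$ and $\sum_{n\le M}\gamma_n/n\ge10$. Then there is a staircase of order $M$ with $s_n(\Gamma)\le5\gamma_n$ for all $n$.*

*Proof.* Put $\delta:=\gamma_2$. From $1+\delta\ln M\ge10$ we get $M\ge40\delta^{-2}$. Let
$$p:=\lfloor\delta^2M/4\rfloor,\qquad q:=M-p,\qquad \eta:=p/q\in[\delta^2/8,\delta^2/3].$$
By monotonicity,
$$\sum_{n\le M/4}\frac{\gamma_{2n}}n\ge8,\qquad \sum_{n\le\eta^{-2}}\frac{\gamma_{2n}}n\le\delta\big(1+\ln(64\delta^{-4})\big)<7 .$$
So we can choose $0\le c_n\le\gamma_{2n}/n$, for $\eta^{-2}<n\le M/4$, with $\sum c_n=1-\eta$. The even $q$-periodic function
$$\phi(x):=\eta+\sum_nc_n\cos(2\pi nx/q)$$
satisfies
$$\phi(0)=1,\qquad|\phi|\le1,\qquad\sum_{x=1}^q\phi(x)=p,\qquad\sum_{x=1}^q\phi(x)^2\le2q\eta^2. \tag{2.1}$$

Take $p$ "early" rows followed by rows $x=1,\dots,q$. Take columns $y=1,\dots,q$ followed by $p$ "late" columns. The list is: the early rows, row 1, column 1, ..., row $q$, column $q$, the late columns. Define
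$$\Gamma_{xy}:=\phi(y-x)-\phi(y-x+1),\quad \Gamma_{x,\rm late}:=\frac{\phi(x-1)}p,\quad\Gamma_{{\rm early},y}:=\frac{\phi(y)}p,\quad\Gamma_{\rm early,late}:=0 .$$
Telescoping gives $\sum_{y=x}^q\Gamma_{xy}=1-\phi(x-1)$ and $\sum_{x=1}^y\Gamma_{xy}=1-\phi(y)$. With (2.1), this proves (S1). Telescoping also gives (S2) for the numbered rows and columns. For the others use $\sum_{x=1}^q|\phi(x)|\le\sqrt2\,p$, which follows from (2.1).

The $q\times q$ block is a circulant. Its nonzero singular numbers correspond to the frequencies $\pm n$ with $n\ge10$, and are at most $\pi nc_n\le\pi\gamma_{2n}$. So its $k$-th singular number is at most $\pi\gamma_{k+2}$. The rest of $\Gamma$ has rank at most two and norm at most $(2\eta)^{1/2}\le\gamma_2$. The lemma follows. $\square$

For a word $i_1i_2\dots i_T$ in a finite alphabet, the *count vectors* are $v_t:=e_{i_1}+\dots+e_{i_t}$, $0\le t\le T$.

**$K$-equalizer.** This is a word containing each letter exactly $K$ times, together with a symmetric matrix $B$ and a vector $h$ indexed by the letters. We require that $B$ have zero diagonal, that $B\mathbf 1=0$, and that
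$$\big((I+B)v_t\big)_{i_t}=h_{i_t},\qquad\|Bv_t\|_\infty\le8K,\qquad1\le t\le T. \tag{2.2}$$

Clearly $\|h\|_\infty\le9K$. At step $t$ the quantity $\langle(I+B)v_t,v_t\rangle$ increases by $2h_{i_t}-1$. Summing over $t$, we see that
$$\text{the mean of the coordinates of } h \text{ is } (K+1)/2. \tag{2.3}$$
Every alphabet carries a $1$-equalizer with $B=0$. A *sum* of $K$-equalizers (disjoint alphabets, concatenated words, block diagonal matrix) is again a $K$-equalizer.

**Lemma 2.2.** *From a $K$-equalizer with matrix $B$ and a staircase $\Gamma$ of order $M$, one can construct a $2K$-equalizer with $4M$ times as many letters. Its nonzero singular numbers are those of $B$, each repeated $4M$ times, and those of $2\Gamma$, each repeated twice.*

*Proof.* Regard the rows and columns of $\Gamma$ as $2M$ letters. Write down the columns in order, then the list of $\Gamma$, then the rows in order. Append a copy of this word in $2M$ new letters, and call the result $w$. Put
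$$E_0:=-\begin{pmatrix}0&\Gamma\\ \Gamma^T&0\end{pmatrix},\qquad E:=\begin{pmatrix}E_0&-E_0\\-E_0&E_0\end{pmatrix}.$$
The matrix $E$ has zero diagonal and $E\mathbf 1=0$. Each letter $m$ occurs twice in $w$. By (S1), the sum of $E_{mm'}$ over the letters $m'$ between these two occurrences is $-1$. By (S2), $\|Ev\|_\infty\le8$ for every count vector $v$ of $w$.

Attach a copy of the given equalizer to each letter $m$, and replace both occurrences of $m$ in $w$ by the word of that copy. Let $P$ be the orthogonal projection onto $\mathbf 1$ in the given alphabet, and put
$$B':=I\otimes B+E\otimes P .$$
Then $B'$ has zero diagonal and $B'\mathbf 1=0$. The statement on singular numbers follows from $BP=PB=0$.

Consider the first expression in (2.2) at a letter $i$ of copy $m$. The term $I\otimes(I+B)$ contributes $h_i$ in the first run of this copy and $h_i+K$ in the second. The contribution of $E\otimes P$ is constant within each run, because $E_{mm}=0$, and it changes by $-K$ between the runs. So the total is the same at all $2K$ occurrences.

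Finally, let $v$ be a count vector of the new word. Then $\|(I\otimes B)v\|_\infty\le8K$. The means of $v$ over the copies form $K$ times a convex combination of two count vectors of $w$. Hence $\|(E\otimes P)v\|_\infty\le8K$ as well. $\square$

For a compact operator $T$ put $\nu(T,y):=\#\{n:s_n(T)>y\}$. Also put $\nu(y):=\#\{n:\sigma_n>y\}$. Suppose for the moment that
$$\sigma_1\le1,\qquad\sigma_n\to0,\qquad\Lambda(n)\to\infty. \tag{2.4}$$
For $R\in\mathbb N$, let $M(R)$ be the least power of two $M$ with $\sum_{n\le M}\sigma_{Rn}/n\ge10$. It is nondecreasing in $R$. Lemma 2.1 gives a staircase $\Gamma(R)$ of order $M(R)$ with
$$\|\Gamma(R)\|\le5\sigma_R,\qquad\nu(\Gamma(R),5y)\le\nu(y)/R\quad(y>0). \tag{2.5}$$

**Lemma 2.3.** *Assume (2.4). Let $N$ be a power of two with $\Lambda(N)\ge\Lambda(R)+13(k+1)$. Then there is a $2^k$-equalizer with $N$ letters which is a sum of $M(R)$ identical equalizers, and whose matrix satisfies*
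$$\|B\|\le10\sigma_R,\qquad\nu(B,10y)\le2k\,\nu(y)/R\quad(y>0).$$

*Proof.* Put $R_0:=R$, $M_l:=M(R_l)$ and $R_{l+1}:=4M_lR_l$. We have $\Lambda(R_lM)-\Lambda(R_l)\le\sum_{n\le M}\sigma_{R_ln}/n$ for every $M$. Taking $M=M_l/2$ and using the minimality of $M_l$, we get
$$\Lambda(R_{l+1})-\Lambda(R_l)\le10+\ln8<13.$$
Hence $R_{k+1}\le N$, and the power of two $M_0\prod_{l=1}^k(4M_l)$ divides $N$.

Start with a $1$-equalizer with $B=0$ whose number of letters is the quotient. Apply Lemma 2.2 with $\Gamma(R_k),\dots,\Gamma(R_1)$ in this order, and take the sum of $M_0$ copies. The nonzero singular numbers of the result are those of $2\Gamma(R_l)$, $1\le l\le k$, each repeated at most $2R_l/R$ times. Now use (2.5). $\square$

**Remark 2.1.** If $\|B\|<1$, then $x_t=v_t-(I+B)^{-1}h$ is a relaxation for the Gram matrix $I+B$. Its squared displacement is $K^2N$ and its loss of squared norm is $KN$. Lemma 2.3 makes their ratio exponentially large in $\Lambda(N)-\Lambda(R)$, as in the bound of Theorem 2.

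The last lemma concerns $\tau$ alone.

**Lemma 2.4.** *Suppose that* (I) *fails and $\Phi(n)\to\infty$. Let $C_0\ge1$ be a power of two. There are powers of two $N_i$ and $K_i$ such that*
$$N_{i+1}\ge4N_i,\qquad\tfrac12\le K_{i+1}/K_i\le2,\qquad K_i\le i^2,\qquad\sum1/K_i<\infty,$$
*and, for all large $i$,*
$$K_{i+1}\Phi(C_0N_{i+1}K_{i+1})\le N_{i-1}, \tag{2.6}$$
$$J(N_i)\ge i^{1/2}. \tag{2.7}$$

*Proof.* Since (I) fails, the numbers $\epsilon_r:=(2^{-r}\Phi(2^r))^{1/2}$ are summable. Indeed, they are bounded by the convolution of the terms of (I) with $\{2^{-r/2}\}$. So for $s\ge s_*$ there is a largest power of two $\kappa=\kappa(s)\ge1$ with $\kappa\Phi(C_04^s\kappa)\le4^{s-2}$.

Define $r$ by $2^r=2C_04^s\kappa(s)$. Maximality gives $1/\kappa(s)\le8C_0^{1/2}\epsilon_r$. Different $s$ with the same $r$ have different powers of two $\kappa(s)$. Therefore
$$\sum_{s\ge s_*}1/\kappa(s)\le16C_0^{1/2}\sum_r\epsilon_r<\infty .$$

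Put $s_1:=s_*$ and $s_2:=s_*+1$. For $i\ge2$, let $s_{i+1}$ be the largest $s>s_i$ with
$$(i+2)^2\,\Phi\big(4C_0(i+2)^24^s\big)\le4^{s_{i-1}}, \tag{2.8}$$
or $s_i+1$ if there is no such $s$. Set $N_i:=4^{s_i}$. Let $K_j^0$ be the largest power of two not exceeding $\min(\kappa(s_j),j^2)$, and set $K_i:=\min_j2^{|i-j|}K_j^0$. The first four properties follow.

If $s_{i+1}=s_{i-1}+2$, then (2.6) holds because $K_{i+1}\le\kappa(s_{i+1})$. Otherwise, either $s_{i+1}$ satisfies (2.8), or $s_{i+1}=s_i+1$ and $s_i$ satisfies (2.8) with $i-1$ in place of $i$. In both cases (2.6) follows from $K_{i+1}\le(i+1)^2$.

The number $s_{i+1}+1$ violates (2.8). With $l:=\lceil\log_4(16C_0(i+2)^2)\rceil$ and $i$ large, this gives
$$\Phi(N_{i+1+l})>N_{i-1}/(i+2)^2\ge2N_{i-1-l}.$$
Thus $J(N_{i+1+l})\ge J(N_{i-1-l})+1$. Since $l=O(\ln i)$, we obtain (2.7). $\square$

Now let $\sigma$ be any positive nonincreasing sequence, and suppose that (I) and (II) both fail. If $\sum t_k^2<\infty$, take an orthonormal basis $\{e_k\}_{k\ge0}$, $f=e_0+\sum t_ke_k$ and $\varphi_k=e_k$. So assume $\Phi(n)\to\infty$.

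If $\sigma_n\not\to0$, replace $\sigma_n$ by $1/\ln(n+2)$. The class becomes smaller and (II) still fails. Next replace $\sigma_n$ by $\min(1,C\sigma_n)$ with $C$ large, which does not change the class. We may thus assume (2.4), and that $\Lambda(n)\ge100\ln J(n)$ for large $n$.

Take $N_i,K_i$ from Lemma 2.4, with an absolute constant $C_0$ to be fixed below. For large $i$ we have $\Lambda(N_i)\ge50\ln i$, whereas $\Lambda(i^2)=o(\ln i)$ and $13\log_2K_i\le38\ln i$. So for $i\ge i_0$, Lemma 2.3 with $R=i^2$ gives a $K_i$-equalizer with matrix $B_i$ on an alphabet $X_i$ of $N_i$ letters. We take the $X_i$ disjoint and increase $i_0$ when necessary. In particular, $K_i\ge2$.

*The basis.* Fix $i$ and put $M:=M(i^2)$. Since $M$ divides $M((i+1)^2)$, each of the equalizers on $X_i$ and $X_{i+1}$ is a sum of $M$ identical equalizers, which we call its *parts*. Let the parts have $d$ and $d'$ letters and vectors $h$ and $h'$, respectively. By (2.3), the vectors $\xi:=\mathbf 1-h/K_i$ and $\xi':=h'/K_{i+1}$ have means
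$$m=\tfrac12(1-1/K_i),\qquad m'=\tfrac12(1+1/K_{i+1}).$$
Their coordinates are bounded by $10$. Define a number and a $d'\times d$ matrix by
$$\lambda_i:=\Big(\frac{dm}{d'm'}\Big)^{1/2},\qquad Z_i:=\frac{\lambda_i}d\,\xi'\mathbf 1^T+\frac1{\lambda_id'}\,\mathbf 1(\xi-m\mathbf 1)^T .$$
Then
$$Z_i\mathbf 1=\lambda_i\xi',\qquad Z_i^T\mathbf 1=\l_i^{\,}\xi\quad\text{with } l_i:=1/\lambda_i. \tag{2.9}$$
The entries of $Z_i$ have modulus at most $C_1(dd')^{-1/2}$, with $C_1$ absolute. Hence $\|Z_i\|\le C_1$. Also $\operatorname{rank}Z_i\le2$.

Let $W$ map $\ell_2(X_i)$ to $\ell_2(X_{i+1})$ by the matrix $-\Gamma(i^2)\otimes Z_i$, for each $i\ge i_0$. The columns of the staircase correspond to the parts of $X_i$, and its rows to the parts of $X_{i+1}$. Put
$$B:=\bigoplus_{i\ge i_0}B_i+W+W^*,\qquad A:=I+B,\qquad C_2:=10+10C_1.$$
By (2.5) and Lemma 2.3, $\|B\|\le C_2\sigma_{i_0^2}$. This is as small as we wish, and in particular less than $1$. For large $i_0$ we also have
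$$\nu(B,C_2y)\le\sum_{i\ge i_0}\frac{2\log_2K_i+4}{i^2}\,\nu(y)\le\nu(y).$$
Hence $s_n(B)\le C_2\sigma_n$. The columns of $A^{1/2}$ form a Riesz basis of unit vectors with Gram matrix $A$. Adjoin an orthonormal sequence $\{e_k'\}$ orthogonal to all of them. The resulting basis $\mathcal D$ belongs to $\mathcal B(\sigma)$.

*The $i$-th transfer.* Let $c_{i_0}:=N_{i_0}^{-1/2}$ and $c_{i+1}:=\lambda_ic_i$. Then
$$N_{i+1}c_{i+1}^2=\frac{1-1/K_i}{1+1/K_{i+1}}\,N_ic_i^2 .$$
So for large $i_0$,
$$1/4\le N_ic_i^2\le1,\qquad i\ge i_0. \tag{2.10}$$

We move the coefficient vector from $x=c_i\mathbf 1_{X_i}$ to $x=c_{i+1}\mathbf 1_{X_{i+1}}$ by going through the list of $\Gamma(i^2)$.

- At a row, read the word of the corresponding part of $X_{i+1}$, adding $c_{i+1}/K_{i+1}$ to the coordinate of each letter read.
- At a column, read the word of the corresponding part of $X_i$, subtracting $c_i/K_i$ from the coordinate of each letter read.

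Let $j$ be the letter just read. By (2.2), (S1) and (2.9), in the first case
$$(Ax)_j=c_{i+1}\xi_j'-c_i(Z_i\mathbf 1)_j=0,$$
and in the second
$$(Ax)_j=c_i\xi_j-c_{i+1}(Z_i^T\mathbf 1)_j=0 .$$
So the transfer is a relaxation. It has at most $2N_{i+1}K_{i+1}$ steps, each of size at least
$$b_i:=\big(4K_{i+1}N_{i+1}^{1/2}\big)^{-1}.$$

We claim that throughout this transfer
$$\|Ax\|_\infty\le\rho_i:=C_3N_{i-1}^{-1/2}, \tag{2.11}$$
with $C_3$ absolute. Consider the restriction of $x$ to $X_j$, where $j=i$ or $i+1$. By (2.2), it contributes at most $9c_j$ to each coordinate of $Ax$ in $X_j$.

Now let $j'=j\pm1$, and divide $X_j$ into the parts used to couple it with $X_{j'}$. The restriction equals $c_j$ on an initial or final segment of parts, lies in $[0,c_j]$ on one more part, and vanishes elsewhere. By (S2) and the bound on the entries of the matrices $Z$, its contribution in $X_{j'}$ is at most
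$$Cc_j(N_j/N_{j'})^{1/2}\le CN_{j'}^{-1/2}.$$
This proves (2.11).

*The realization of the WGA.* Fix a power of two $C_0\ge32C_3^2+4$. Put $T_i:=C_0N_{i+1}K_{i+1}$ for $i\ge i_0$, and $T_{i_0-1}:=0$. Then $T_i-T_{i-1}\ge T_i/2$. By (2.6),
$$\#\{k\le T_i:t_k\rho_i>b_i\}\le\Phi(T_i)\rho_i^2/b_i^2\le16C_3^2N_{i+1}K_{i+1}.$$
Hence $(T_{i-1},T_i]$ contains at least $2N_{i+1}K_{i+1}$ times $k$ with $t_k\rho_i\le b_i$. Assign the steps of the $i$-th transfer, in order, to such times, and put $y_k:=0$ at the assigned times. At every other time $k\in(T_{i-1},T_i]$, put $y_k:=t_k\rho_i$ and $\varphi_k:=e_k'$. Again by (2.6),
$$\sum_ky_k^2\le\sum_i\rho_i^2\Phi(T_i)\le C_3^2\sum_i1/K_{i+1}<\infty .$$
Take
$$f:=c_{i_0}\sum_{j\in X_{i_0}}g_j+\sum_ky_ke_k'.$$
For $k\in(T_{i-1},T_i]$ we have $\sup_g|\langle f_{k-1},g\rangle|\le\rho_i$, by (2.11) and the monotonicity of $\rho_i$. Step $k$ has size at least $t_k\rho_i$. So all our choices are admissible for the WGA. But (2.10) gives $\|f_{T_i}\|\ge1/2$ for every $i$. This completes the proof of Theorem 1. $\square$

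**Remark 2.2.** Regularity was used only to deduce $\sigma_n\ln n\to0$ from (II). We do not know whether Theorem 1 holds without it.

## 3. PROOF OF THEOREM 2

We shall bound the displacement over a time interval by the displacements over its dyadic subintervals. Ordinary chaining closes this estimate only when $\sum s_n(A-I)/n$ is small. To go further, we add the estimates for all dyadic intervals, with weights adapted to the order of the steps.

Fix $L\ge1$. Let $\varepsilon>0$ be a sufficiently small absolute constant, and put $c:=\varepsilon/(2L)$. Let $Y$ be an operator of finite rank on $\ell_2(\mathbb N)$ with
$$s_n(Y)\le c/\log_2(2n),\qquad n\ge1. \tag{3.1}$$
Write $s_n:=s_n(Y)$ and $\|Y\|_\omega:=\sum s_n/n$. In the three lemmas below, $C$ denotes absolute constants.

Let $Yx=\sum s_n\langle x,w_n\rangle v_n$ be the Schmidt expansion. Define a measure $p$ on $\mathbb N$, of total mass less than one, by
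$$p(\{i\}):=2^{-i-1}+\frac14\sum_nn^{-2}v_n(i)^2 .$$
Put $\lambda_d:=s_{2^d}+c2^{-d}$ for $d\ge0$. Define a nondecreasing function $\psi$ by $\psi(0):=0$ and
$$\psi(y):=\lambda_d,\qquad64^{-d-1}<y\le64^{-d}.$$
With $\eta_d:=\psi(2^{-d/2})=\lambda_{\lfloor d/12\rfloor}$, condition (3.1) gives
$$L\psi\le\varepsilon,\qquad L\eta_d\le\frac{12\varepsilon}{d+1},\qquad\sum_d\eta_d\le C(1+\|Y\|_\omega). \tag{3.2}$$
We write $P_E$ for the coordinate projection onto a set $E$.

**Lemma 3.1.** *Let $U$ be finite, and let the numbers $\pi_i\in(0,1]$, $i\in U$, satisfy $p(\{i\in U:\pi_i\le y\})\le y$ for all $y>0$. Then*
$$\sum_{i\in U}\frac{|(Yx)_i|^2}{\psi(\pi_i)^2}\le54\|x\|^2 .$$

*Proof.* Let $E_g:=\{i\in U:2^{-g-1}<\psi(\pi_i)\le2^{-g}\}$. If $E_g$ is nonempty, let $d=d(g)$ be the least index with $2^{-g-1}<\lambda_d\le2^{-g}$. These indices are distinct, and $p(E_g)\le64^{-d}$. By the definition of $p$,
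$$\sum_{n<2^d}\|P_{E_g}v_n\|^2\le4\cdot4^dp(E_g)\le4\cdot16^{-d}.$$
Split the Schmidt expansion at $n=2^d$. We have $s_1\le c\le2^{d-g}$ and $s_{2^d}\le2^{-g}$, so
$$4^{g+1}\|P_{E_g}Yx\|^2\le32\cdot4^{-d(g)}\|x\|^2+8\cdot4^g\sum_{n:\,s_n\le2^{-g}}s_n^2\langle x,w_n\rangle^2 .$$
The sum over $g$ is at most $\frac43(32+8)\|x\|^2$. $\square$

Suppose that to each index $i$ we attach a set of *marks* in $(0,1]$, with finitely many marks in all. Dyadic intervals are taken in the form $(a,b]$. Let $Q_l(t)$ be the one of length $2^{-l}$ that contains $t$.

Let $U_Q$ be the set of indices having a mark in $Q$. For dyadic $R\subset Q$, let $E(Q,R)$ be the set of $i\in U_Q$ whose first or last mark in $Q$ lies in $R$. This set decreases when $Q$ grows and when $R$ shrinks. Put
$$\pi_{j,l}(t):=p\big(E(Q_j(t),Q_l(t))\big),\qquad j\le l,$$
and define functions on $(0,1]$ by
$$u_0:=1,\qquad u_{l+1}:=L\max_{0\le j\le l}\psi(\pi_{j,l})(u_j+\dots+u_l). \tag{3.3}$$
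The function $u_{l+1}$ is constant on dyadic intervals of length $2^{-l}$. For $|Q|=2^{-l}$, let $u(Q)$ be the value of $u_l$ on $Q$. The two halves of an interval thus have equal weights.

**Lemma 3.2.** *We have*
$$\sum_Qu(Q)|Q|\le2\exp\big(CL(1+\|Y\|_\omega)\big).$$

*Proof.* Since $\pi_{j,l}\le\pi_{j,l-1}$ for $j<l$, relations (3.2) and (3.3) give
$$u_{l+1}\le(1+\varepsilon)u_l. \tag{3.4}$$
Fix $Q$. Each index belongs to at most two of the sets $E(Q,R)$ with $|R|=2^{-d}|Q|$. Hence the set where $\pi_{j,j+d}>2^{-d/2}$ occupies a proportion at most $2^{1-d/2}$ of every dyadic interval of length $2^{-j}$. Separating this set in (3.3) and using (3.4), we obtain
$$u_n\le L\max_{0\le d<n}\eta_d\,(u_{n-1-d}+\dots+u_{n-1})+\sum_{0\le d<n}r_{n,d}, \tag{3.5}$$
where
$$r_{n,d}:=\varepsilon(d+1)(1+\varepsilon)^d\,u_{n-1-d}\,\mathbf 1_{\{\pi_{n-1-d,n-1}>2^{-d/2}\}} .$$
Recall that $u_j$ is constant on dyadic intervals of length $2^{-j}$. So for small $\varepsilon$, in the norm of $L_2(0,1)$,
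$$\|r_{n,d}\|_2\le C\varepsilon2^{-d/8}\|u_{n-1-d}\|_2. \tag{3.6}$$

Let $I_m:=\{n:2^m\le n+1<2^{m+1}\}$, and put
$$V_m:=\Big(2^m\sum_{n\in I_m}\|u_n\|_2^2\Big)^{1/2},\qquad Z_m:=V_0+\dots+V_m .$$
Then $V_0=1$ and $\sum_{n\in I_m}\|u_n\|_2\le V_m$.

For $m\ge1$ and $n\in I_m$, split the values of $d$ in (3.5) into two groups.

First, suppose that $n-1-d\in I_{m-1}\cup I_m$. By (3.2), the maximum over these $d$ is at most $12\varepsilon$ times the discrete Hardy–Littlewood maximal function of $\{u_j\}_{j\in I_{m-1}\cup I_m}$. Apply the maximal inequality in $\ell_2$ for each $t$, and apply Young's inequality to (3.6). These $d$ contribute at most $C\varepsilon(V_{m-1}+V_m)$ to $V_m$.

All other $d$ satisfy $d\ge2^{m-1}$. By the triangle inequality, they contribute at most $\theta_mZ_m$, where
$$\theta_m:=2^m\big(L\eta_{2^{m-1}}+C\varepsilon2^{-2^{m-4}}\big).$$
By (3.2) and the monotonicity of $\eta_d$,
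$$\theta_m\le C\varepsilon,\qquad\sum_m\theta_m\le CL(1+\|Y\|_\omega).$$

Adding the estimates for $V_1,\dots,V_M$ gives
$$Z_M\le1+C\varepsilon Z_M+\sum_{1\le m<M}\theta_mZ_m.$$
Take $\varepsilon$ so small that $C\varepsilon\le1/2$. The discrete Gronwall inequality yields $Z_M\le2\exp(2\sum\theta_m)$. Finally, $\sum_Qu(Q)|Q|=\sum_n\|u_n\|_1\le\sup_MZ_M$. $\square$

Let $z:[0,1]\to\ell_2$ be a Lipschitz path. For $Q=(a,b]$ and $i\in U_Q$, let $e_i^-$ and $e_i^+$ be the first and last marks of $i$ in $Q$. Put $\Delta_Q:=z(b)-z(a)$ and
$$Y_Q^2:=\sum_{i\in U_Q}\Big(\big|\big(Y(z(e_i^-)-z(a))\big)_i\big|^2+\big|\big(Y(z(b)-z(e_i^+))\big)_i\big|^2\Big).$$

**Lemma 3.3.** *We have*
$$\sum_Qu(Q)Y_Q^2\le324L^{-2}\sum_Qu(Q)\|\Delta_Q\|^2 .$$

*Proof.* Fix an index $i$ and one of its marks $e$. There is an integer $\mu=\mu(i,e)$ such that $e$ is the first mark of $i$ in $Q_j(e)$ exactly when $j\ge\mu$. Write $R^-$ for the left half of $R$. For $l\ge\mu$ put
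$$b_l:=\big|(Y\Delta_{Q_l(e)^-})_i\big|,\qquad\beta_l:=\frac{b_l}{\psi(\pi_{\mu,l})},\qquad T_l:=\sum_{j\ge l}b_j,\qquad W_l:=u_\mu+\dots+u_l,$$
with all functions evaluated at $e$.

The left endpoints of the intervals $Q_l(e)$ tend to $e$. Telescoping along them shows that the term of $Y_{Q_j(e)}^2$ in which $e$ is the first mark of $i$ is at most $T_j^2$. Put
$$X:=\sum_{j\ge\mu}u_jT_j^2,\qquad Z:=\sum_{l\ge\mu}u_{l+1}\beta_l^2 .$$
The sum $X$ is finite, by (3.4) and the Lipschitz condition. By (3.3) and (3.2), $W_lb_l\le u_{l+1}\beta_l/L$ and $b_l\le\beta_l/L$. Summation by parts, as in the proof of Hardy's inequality, gives
$$X=\sum_{l\ge\mu}W_lb_l(b_l+2T_{l+1})\le L^{-2}Z+2L^{-1}(ZX)^{1/2}.$$
Therefore
$$X\le6L^{-2}Z. \tag{3.7}$$

We now add (3.7) over all pairs $(i,e)$. Fix $R$ with $|R|=2^{-l}$. The pairs with $e\in R$ and $\mu(i,e)\le l$ are the first marks in $R$, one for each $i\in U_R$. For such a pair, put
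$$E_i:=E(Q_{\mu(i,e)}(e),R),\qquad \pi_i:=p(E_i).$$
The sets $E_i$ are nested, and $i\in E_i$. So $\{i:\pi_i\le y\}$, if nonempty, is contained in a single set $E_i$ of measure at most $y$. By Lemma 3.1, the sum of $\beta_l^2$ over these pairs is at most $54\|\Delta_{R^-}\|^2$. Their common weight $u_{l+1}$ is $u(R^-)$.

Thus the first marks contribute at most $324L^{-2}\sum_Ru(R^-)\|\Delta_{R^-}\|^2$. The same argument bounds the contribution of the last marks, with right halves in place of left halves. $\square$

*Proof of Theorem 2.* Let $A\ge\alpha I$ with $0<\alpha\le1$. Put $B:=A-I$ and $L:=51/\alpha$. The operator $B$ is compact and satisfies (3.1) for large $n$. We can therefore fix a finite set $F$ such that $P_{\mathbb N\setminus F}B$ satisfies (3.1) for all $n$. From here on, constants may depend on $\mathcal D$.

Fix $N$. Let $S_r$ be the least constant such that
$$\|x_m-x_0\|\le S_r\Big(\sum_{k=1}^ma_k^2\Big)^{1/2}$$
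for the coefficient vectors of every relaxation that uses at most $N$ distinct indices, at most $r$ of them in $F$. Put $S_{-1}:=0$. We prove by induction that
$$S_r\le C(1+S_{r-1})\exp\Big(C\sum_{n\le N}\frac{s_n(B)}n\Big),\qquad0\le r\le|F|. \tag{3.8}$$
This implies the theorem, because $F$ does not depend on $N$ and $\|f_0-f_m\|^2\le\|A\|\,\|x_0-x_m\|^2$.

Take such a relaxation. Delete the steps with $a_k=0$, and normalize so that $\sum a_k^2=1$. Let $z$ be the piecewise linear path on $[0,1]$ that goes from $x_{k-1}$ to $x_k$ in time $a_k^2$. A piece of a single step that lasts time $y$ has length at most $y^{1/2}$. Mark the end of each step with its index. Then
$$(Az(e))_i=0\quad\text{at every mark } e \text{ of } i. \tag{3.9}$$
Let $U$ be the set of indices used, and put $Y:=P_{U\setminus F}B$. This operator satisfies (3.1) and has rank at most $N$. Hence $\|Y\|_\omega\le\sum_{n\le N}s_n(B)/n$.

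Fix a dyadic interval $Q=(a,b]$. The part of $\Delta_Q$ outside $U_Q$ comes from at most one unfinished step. So the inequality $\alpha\|\Delta_Q\|^2\le\langle A\Delta_Q,\Delta_Q\rangle$ gives
$$\alpha\|\Delta_Q\|\le\|P_{U_Q}A\Delta_Q\|+\|A\|\,|Q|^{1/2}.$$
By (3.9), for $i\in U_Q$,
$$(A\Delta_Q)_i=\big(A(z(e_i^-)-z(a))\big)_i+\big(A(z(b)-z(e_i^+))\big)_i .$$
Substitute $A=I+B$ and estimate the resulting terms in $\ell_2(U_Q)$.

- The terms with $I$ are, in each of the two summands, pieces of distinct single steps. They contribute at most $2|Q|^{1/2}$.
- The terms with $B$ and $i\notin F$ contribute at most $\sqrt2\,Y_Q$.
- For $i\in F$, each of the two increments consists of at most two pieces of single steps and a relaxation that avoids $i$. Its norm is at most $(2+S_{r-1})|Q|^{1/2}$. So the terms with $B$ and $i\in F$ contribute at most $2|F|^{1/2}\|B\|(2+S_{r-1})|Q|^{1/2}$.

Consequently,
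$$\alpha^2\|\Delta_Q\|^2\le C(1+S_{r-1})^2|Q|+4Y_Q^2 .$$
Multiply by $u(Q)$ and add over all $Q$. The sum $\sum u(Q)\|\Delta_Q\|^2$ is finite, by Lemma 3.2 and the Lipschitz condition. Since $4\cdot324L^{-2}\le\alpha^2/2$, Lemma 3.3 lets us absorb the last term into the left side. As $u((0,1])=1$, we get
$$\|x_m-x_0\|^2\le\sum_Qu(Q)\|\Delta_Q\|^2\le C(1+S_{r-1})^2\sum_Qu(Q)|Q| .$$
Lemma 3.2 now gives (3.8), and Theorem 2 follows. $\square$

## REFERENCES

[CK] M. Christ and A. Kiselev, *Maximal functions associated to filtrations*, J. Funct. Anal. **179** (2001), 409–425.

[GK] I.C. Gohberg and M.G. Krein, *Theory and applications of Volterra operators in Hilbert space*, Amer. Math. Soc., Providence, 1970.

[J] L.K. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist. **15** (1987), 880–882.

[LT] E.D. Livshitz and V.N. Temlyakov, *On convergence of weak greedy algorithms*, IMI Preprint 2000:13; journal version in Tr. Mat. Inst. Steklova **232** (2001), 236–247.

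[N] M. Novikov, *A closed-form convergence criterion for the weak greedy algorithm*, arXiv:2606.14467 (2026).

[O] P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing **52** (1994), 245–255.

[S] M. Sakai, *Strong convergence of infinite products of orthogonal projections in Hilbert space*, Appl. Anal. **59** (1995), 109–120.

[ST] A.S. Spivak and V.N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064 (2026).

[T1] V.N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

[T2] V.N. Temlyakov, *A criterion for convergence of weak greedy algorithms*, Adv. Comput. Math. **17** (2002), 269–280.
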